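# A Cube-Root Law for the Projected Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The heavy-ball price update for network flow control is tuned as if its projection were absent. This paper determines what the projection costs when the objective is a strongly convex quadratic with condition number κ. Suppose that the unprojected method, with momentum β ≥ 0, has convergence factor q < 1. We prove that on every closed convex set the projected method converges globally with factor max{q, β^{1/3}} and a dimension-free constant. For ill-conditioned problems and accelerated tunings, the exponent 1/3 is asymptotically sharp, already on the nonnegative orthant. With Polyak's parameters, the worst-case factor over all dimensions is therefore 1 − (4/3 + o(1))/√κ, rather than 1 − (2 + o(1))/√κ. The best constant parameters give 1 − (√2 + o(1))/√κ, and overestimating the lower Hessian bound by one eighth attains this. On an orthant of fixed dimension n, every factor above q is recovered, but the constant can be exponential in n. The lower bounds use general Hessians, which need not arise from 0–1 routing matrices.**

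## I. Introduction

Networked decision problems are often solved through their duals, and capacity constraints make the dual variables nonnegative. In optimization flow control [1], each link moves its price along the negative gradient and then clips it at zero. Ghadimi, Johansson and Shames [2] accelerated this update by adding the momentum term of Polyak's heavy-ball method [3]. They took the step size and the momentum from the unconstrained theory, and left the analysis of the projection to future work. Once the projection is put back, is this tuning still stable, is it as fast as predicted, and is it still the best one?

We study these questions for quadratic objectives. On general smooth strongly convex functions, the heavy-ball method fails to accelerate for reasons unrelated to constraints [4], [5].

Several partial answers are known. The descent analysis of the proximal heavy-ball method in [6] needs a step size that vanishes as the momentum tends to one, which excludes Polyak's tuning. On the orthant, convergence for all stable parameters can be deduced from Cryer's theorem on projected overrelaxation [7] through the two-cyclic equivalence of [8], but this gives no accelerated rate. The unconstrained factor is stated for the proximal method in [9]. Our results show that such an estimate cannot hold with a dimension-free constant. Other work changes the iteration. For example, [10] projects in a norm induced by a Lyapunov function, and [11] obtains the factor $1-1/\sqrt\kappa$ for general smooth strongly convex composite problems.

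The closest rates in the literature concern unconstrained, non-quadratic problems. For the heavy-ball differential equation, a decay exponent equal to one third of the damping, and the corresponding best damping, appear in [12]. The exact exponent for that equation is given in [13]. For Nesterov's method, the constant $4/3$ was found in [14] and proved sharp in [15]. The slow examples in those works are built by interpolating a suitable convex function. Here the objective is quadratic, the only nonlinearity in the lower bound is clipping at zero, and the step size may be at the edge of stability.

This paper shows that the projection replaces the square root of the momentum by its cube root in the worst-case convergence factor. The upper bound holds for all stable parameters and all closed convex sets. The lower bound matches it to first order as the condition number grows and the momentum tends to one, provided the step size stays comparable to its largest stable value. Thus the update of [2] is globally accelerated on quadratics. However, for large condition numbers and high accuracy, it can need about 50% more iterations than predicted, and its tuning is not optimal.

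Section II fixes the model, and Section III proves the upper and lower bounds. Section IV treats misestimated Hessian bounds and finds the best tuning. Section V covers non-quadratic utilities locally, as well as nonsmooth terms, and Section VI concludes.

## II. Preliminaries

### A. Network Flow Control

Sources choose rates $y_s\in I_s$ to maximize $\sum_s\phi_s(y_s)$ subject to $Ry\le\gamma$, where $R$ is the routing matrix and $\gamma$ is the vector of link capacities. The link prices $x\ge0$ minimize the dual function

$$f(x)=\sum_s\max_{y_s\in I_s}\{\phi_s(y_s)-y_s(R^Tx)_s\}+\gamma^Tx. \tag{1}$$

Suppose that the utilities are strictly concave quadratics, $I_s=\mathbb R$, and $R$ has full row rank. Then the dual problem has the form

$$\min_{x\in\mathcal C}\ f(x)=\tfrac12x^THx-a^Tx,\qquad LI\preceq H\preceq UI, \tag{2}$$

with $\mathcal C=\mathbb R^n_+$. We consider (2) for any nonempty closed convex set $\mathcal C\subseteq\mathbb R^n$. Throughout, $0<L<U$, $\kappa=U/L$, and $x^\star$ is the minimizer.

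### B. The Projected Multi-step Method

The price update of [2, Eq. (32)] is

$$x_{k+1}=P_{\mathcal C}\big[x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})\big], \tag{3}$$

where $P_{\mathcal C}$ is the Euclidean projection. We call the parameters *stable* if

$$0\le\beta<1,\qquad 0<\alpha<2(1+\beta)/U. \tag{4}$$

Let $T=(1+\beta)I-\alpha H$ and $t=\max\{|1+\beta-\alpha L|,\,|1+\beta-\alpha U|\}$. Then $\|T\|\le t$, and (4) gives $0<t<1+\beta$. Without the projection, the worst-case convergence factor is the largest modulus of a root of $\xi^2-t\xi+\beta$, namely

$$q=\begin{cases}\sqrt\beta, & t\le2\sqrt\beta,\\[2pt] \tfrac12\big(t+\sqrt{t^2-4\beta}\big), & t>2\sqrt\beta.\end{cases} \tag{5}$$

If $\rho\ge q$, then $t\le\rho+\beta/\rho$, with strict inequality if $\rho>q$. Polyak's parameters

$$\alpha=\frac4{(\sqrt U+\sqrt L)^2},\qquad \beta=\Big(\frac{\sqrt U-\sqrt L}{\sqrt U+\sqrt L}\Big)^2 \tag{6}$$

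minimize $q$ and give $q=\sqrt\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Write $e_k=x_k-x^\star$, $d_k=\max\{\|e_k\|,\|e_{k-1}\|\}$ and $c=\alpha\nabla f(x^\star)$. Let $g(e)=c^Te$ if $x^\star+e\in\mathcal C$, and $g(e)=+\infty$ otherwise. This function is closed and convex, and $g\ge g(0)=0$ by optimality of $x^\star$. With its proximal map $\Pi(h)=\arg\min_e\{g(e)+\frac12\|e-h\|^2\}$, iteration (3) becomes

$$e_{k+1}=\Pi(Te_k-\beta e_{k-1}). \tag{7}$$

Equivalently, $s_k:=Te_k-\beta e_{k-1}-e_{k+1}$ belongs to $\partial g(e_{k+1})$.

We write $h^\pm=\max\{\pm h,0\}$. On the orthant, $\Pi$ acts on each coordinate separately:

$$\Pi_i(h)=(h+\vartheta_i)^+-\vartheta_i^+,\qquad \vartheta=x^\star-c. \tag{8}$$

The worst-case factor of the projected method is

$$q_P=\limsup_{k\to\infty}\Big(\sup\frac{d_k}{d_0}\Big)^{1/k}.$$

The supremum is over all $n$, all problems (2) with $\mathcal C=\mathbb R^n_+$, and all initial pairs with $d_0>0$. Problems whose solution lies far inside the orthant show that $q_P\ge q$.

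## III. Convergence of the Projected Method

### A. A Global Bound

Our first result is that the projection never destroys stability, and can do no more harm than to replace $\beta^{1/2}$ by $\beta^{1/3}$.

*Theorem 1:* Let the parameters be stable, and let $\rho=\max\{q,\beta^{1/3}\}$. For every problem (2) and every initial pair, the iterates (3) satisfy

$$\|x_k-x^\star\|\le\frac{32}{(1-\rho)^2}\,\rho^k\,d_0,\qquad k\ge0.$$

The proof combines the leapfrog energy of the linear iteration (cf. [16]) with a weighted subgradient inequality of the kind used in [4], taken here at lag two.

*Proof:* Note that $0<\rho<1$. Define

$$b=\frac\beta{\rho^2},\qquad B=\frac{T}{\rho(1+b)},\qquad \nu=\frac{1-b}{1+b},\qquad \eta=\frac{1-\rho^2}{1+\rho^2}.$$

Since $\rho\ge q$, we have $\|B\|\le1$. Since $\rho^3\ge\beta$, we have $b\le\rho$, and hence

$$1\ge\nu\ge\frac{1-\rho}{1+\rho}\ge\frac\eta2. \tag{9}$$

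Let $y_k=\rho^{-k}e_k$, $N_k=\|y_k\|^2$ and $G_k=\rho^{-2k}g(e_k)$. For $k\ge2$, the subgradient inequality at the point $\rho^4e_{k-1}$, together with $g(\rho^4e_{k-1})\le\rho^4g(e_{k-1})$, gives

$$\langle-s_k,\ e_{k+1}-\rho^4e_{k-1}\rangle\le\rho^4g(e_{k-1})-g(e_{k+1}).$$

Put $\Sigma=y_{k+1}+y_{k-1}$ and $\Delta=y_{k+1}-y_{k-1}$. After division by $\rho^{2k+2}$, the inequality reads

$$\langle\Sigma-2By_k+\nu\Delta,\ \Delta+\eta\Sigma\rangle\le\zeta\,(G_{k-1}-G_{k+1}), \tag{10}$$

where $\zeta=4/((1+b)(1+\rho^2))\le4$.

Let $E_k=N_{k+1}+N_k-2\langle By_k,y_{k+1}\rangle$. The symmetry of $B$ gives

$$\begin{aligned}\langle\Sigma-2By_k,\Delta\rangle&=E_k-E_{k-1},\\ \langle\Sigma-2By_k,\Sigma\rangle&=E_k+E_{k-1}+N_{k+1}-2N_k+N_{k-1}-\|\Delta\|^2.\end{aligned}$$

With $W_k=E_k+\eta(N_{k+1}-N_k)+\nu\eta(N_{k+1}+N_k)$, the left side of (10) therefore equals

$$W_k-W_{k-1}+\eta(E_k+E_{k-1})+(\nu-\eta)\|\Delta\|^2. \tag{11}$$

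As $\|B\|\le1$, we have $E_k\ge\|y_{k+1}-By_k\|^2$ and $E_{k-1}\ge\|y_{k-1}-By_k\|^2$. Thus $E_k+E_{k-1}\ge\frac12\|\Delta\|^2$, and by (9) the last two terms of (11) have a nonnegative sum. It follows that

$$V_k=W_k+\zeta(G_{k+1}+G_k)$$

is nonincreasing for $k\ge1$.

To bound $V_k$ from below, let $a_\pm=1+\nu\eta\pm\eta$. By (9), $0<a_-\le1$ and $a_+a_-\ge1+\nu^2\eta^2$. Hence

$$V_k\ge a_+N_{k+1}+a_-N_k-2\sqrt{N_kN_{k+1}}\ge(a_+-1/a_-)N_{k+1}\ge\nu^2\eta^2N_{k+1}.$$

To bound $V_1$ from above, we use that $\Pi$ is nonexpansive with $\Pi(0)=0$, and that

$$g(e_{k+1})\le\langle s_k,e_{k+1}\rangle\le\tfrac14\|s_k+e_{k+1}\|^2.$$

So both $N_{k+1}$ and $4G_{k+1}$ are at most $(2\|y_k\|+\|y_{k-1}\|)^2$. This gives $N_1,4G_1\le9d_0^2$ and $N_2,4G_2\le49d_0^2$. Therefore

$$V_1\le E_1+2N_2+4(G_1+G_2)\le(100+98+58)d_0^2=256\,d_0^2.$$

Finally, $\nu\eta\ge(1-\rho)^2/2$ by (9). This proves the claim for $k\ge2$, and the cases $k=0,1$ follow from $\|y_0\|\le d_0$ and $\|y_1\|\le3d_0$. ■

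The proof applies to any recursion (7) in which $T$ is symmetric, $\|T\|\le t$, $0<t<1+\beta$, $0\le\beta<1$, and $g$ is closed and convex with $g\ge g(0)=0$. We use this generality below.

### B. Orthants of Fixed Dimension

The unconstrained factor survives whenever (7) is invariant under scaling.

*Lemma 1:* Let the parameters be stable, and let $q<\varrho<1$. Suppose that $\Pi$ in (7) is the projection onto a closed convex cone. Then $d_m\le\frac12\varrho^md_0$ for all $m\ge m_0$, where $m_0$ depends only on $t$, $\beta$ and $\varrho$.

*Proof:* Let $\lambda=(q+\varrho)/2$. Since $\Pi$ is positively homogeneous, $\lambda^{-k}e_k$ satisfies (7) with $(T,\beta)$ replaced by $(T/\lambda,\beta/\lambda^2)$. Here $\beta/\lambda^2<1$ and $t/\lambda<1+\beta/\lambda^2$. By Theorem 1, $\lambda^{-k}\|e_k\|$ is at most a constant times $d_0$, and the claim follows. ■

A general problem on the orthant is not scale invariant. However, coordinate $i$ breaks the invariance only at the single scale $|\vartheta_i|$. This leads to the following bound, which does not require strict complementarity.

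*Theorem 2:* Let the parameters be stable, and let $q<\varrho<1$. There is a constant $C=C(t,\beta,\varrho)$ such that, for every problem (2) with $\mathcal C=\mathbb R^n_+$ and every initial pair,

$$d_k\le C^n\varrho^kd_0,\qquad k\ge0.$$

*Proof:* Theorem 1 can be applied from any starting time. We may therefore choose $m\ge m_0$ and $C_1$, depending only on $t,\beta,\varrho$, so that for all $j\ge k\ge 0$

$$d_{k+m}\le d_k/2,\qquad d_j\le C_1d_k,\qquad \|Te_j-\beta e_{j-1}\|\le C_1d_k.$$

Split time into blocks of length $m$. For each block $l$ with $d_{lm}>0$, let

$$I_l=\{i:|\vartheta_i|\le C_1d_{lm}\},\qquad \epsilon_l^2=\sum_{i\in I_l}\vartheta_i^2.$$

If $i\notin I_l$, then by (8) the map $\Pi_i$ acts throughout the block as the projection onto $\mathbb R$ or onto $\{0\}$. If $i\in I_l$, then $|\Pi_i(h)-h^+|\le|\vartheta_i|$ for all $h$. So each step of the block differs by at most $\epsilon_l$ from a step that projects onto one fixed cone. Since $\|T\|\le2$ and $\beta\le1$, Lemma 1 gives

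$$d_{(l+1)m}\le\tfrac12\varrho^md_{lm}+3^m\epsilon_l.$$

Thus the block contracts by $\varrho^m$ unless $\epsilon_l>\delta d_{lm}$, where $\delta=\frac12(\varrho/3)^m$.

For fixed $i$, consider the ratios $\vartheta_i^2/d_{lm}^2$ over the blocks with $i\in I_l$. Each is at most $C_1^2$ and at least four times the preceding one. Hence

$$\sum_l\epsilon_l^2/d_{lm}^2\le\tfrac43C_1^2n.$$

There are therefore at most $C_2n$ exceptional blocks, with $C_2=4C_1^2/(3\delta^2)$, and the error does not increase across any of them. So $d_{lm}\le\varrho^{m(l-C_2n)}d_0$. The bound $d_j\le C_1d_{lm}$ covers the times inside a block. ■

### C. Sharpness of the Cube Root

The next theorem shows that the cube root in Theorem 1 and the exponential constant in Theorem 2 are both necessary.

*Theorem 3:* Let $\frac13<r<\frac12$ and $0<u\le1$. There are $\ell>0$, $\beta_0<1$ and $n_0$ with the following property. Suppose that

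$$\beta_0\le\beta<1,\qquad \alpha L\le\ell,\qquad \alpha U\ge2u.$$

Then for every $N\ge1$ there are a problem (2) on the orthant of dimension $5N+n_0$ and a feasible start $x_{-1}=x_0\ne x^\star$ such that

$$\|x_k-x^\star\|=C_0\,\beta^{rk}\,\|x_0-x^\star\|,\qquad 1\le k\le N,$$

where $C_0>0$ does not depend on $N$.

A mechanical picture motivates the construction, although the proof does not rely on it. Friction acts on kinetic energy. On average, this is one half of the energy of a spring, but only one third of the energy of a bouncing ball. A price whose constraint is slack at the optimum is pushed toward zero by a constant force, like a ball under gravity. The projection makes each landing inelastic, so a single ball does not bounce. We therefore use a row of balls, each of which hops once, and choose the Hessian to pass the energy from landing balls to rising ones.

As in [5], [13], [15], we prescribe a self-similar trajectory first and then fit a problem to it. We identify a real sequence $(X_j)_{j\in\mathbb Z}$ with the function $X(\theta)=\sum_jX_jz^j$, where $z=e^{\mathrm i\theta}$. The average of a function over the circle is denoted by $\operatorname{av}$. Set

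$$\rho=\beta^r,\qquad p(\theta)=1+\beta-\rho z-\frac\beta\rho\,\bar z,\qquad w(\theta)=2-2\cos\theta.$$

There will be five rows of coordinates, indexed by $(i,j)$ with $1\le i\le5$ and $j\in\mathbb Z$. We put $c_{1,j}=\rho^j$, and $c_{i,j}=0$ for $i\ge2$.

*Lemma 2:* Let $r$ and $u$ be as in Theorem 3. There are $\ell\in(0,u/3]$, $\beta_0\in(0,1)$ and an integer $j_0$ such that the following holds for each $\beta\in[\beta_0,1)$. There are finitely supported real sequences $X_1,\dots,X_5$ and $\sigma_1,\dots,\sigma_5$, with each $X_i$ supported in $[-j_0,j_0]$, which satisfy:

(a) For $i\le4$ and all $j$, we have $X_{i,j}\ge0$ and $\sigma_{i,j}\le c_{i,j}$, and $\sigma_{i,j}=c_{i,j}$ whenever $X_{i,j-1}>0$. Moreover, $\sigma_5=0$.

(b) Regard $X(\theta)$ and $\sigma(\theta)$ as vectors in $\mathbb C^5$, and let $v=(p-2\ell)X-\sigma$. For every $\theta$, the number $X^*v$ is real and $|v|^2<u\,X^*v$.

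*Proof:* We first work at $\beta=\rho=1$ and $\ell=0$, where $p=w$. Define the *defect* of row $i$ by

$$D_i=|wX_i-\sigma_i|^2-u\operatorname{Re}\big(\bar X_i(wX_i-\sigma_i)\big).$$

It is a continuous even function of $\theta$. Steps 1–3 make the total defect negative everywhere. In these steps $M\ge2$ is an integer, and the constants in $O(\cdot)$ depend only on $u$.

*Step 1: the hopping row.* Let

$$X_{1,j}=\tfrac12(M^2-j^2)^+,\qquad \sigma_{1,j}=\begin{cases}\rho^j,&|j|\le M,\\ -(M+\frac12),&|j|=M+1,\\ 0,&\text{otherwise}.\end{cases} \tag{12}$$

This row satisfies (a) for every $\rho>0$. The coefficients of $wX_1$ are $1$ for $|j|<M$, $-(M-\frac12)$ for $|j|=M$, and zero elsewhere. So at $\rho=1$,

$$wX_1-\sigma_1=(2M+1)\big(\cos(M+1)\theta-\cos M\theta\big).$$

Consequently

$$|wX_1-\sigma_1|\le3M\sqrt w,\qquad |X_1|\le\min\{M^3,\,4M/w\}.$$

Let $J$ be the compact set $\{\theta:w\ge u/2\}\cup\{0\}$. We have $D_1(0)=0$, and the two bounds give $|D_1|=O(M^2)$ on $J$. Splitting the circle at $|\theta|=1/M$ gives $\operatorname{av}|D_1|=O(M^2\log M)$. Direct summation and Parseval's identity give

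$$\sum_jX_{1,j}=\tfrac23M^3+O(M),\qquad \operatorname{av}(X_1^2\sin^2\theta)=\sum_{|j|<M}j^2+O(M^2)=\tfrac23M^3+O(M^2). \tag{13}$$

*Step 2: the frequencies in $J$.* For $0<\tau<1$, let $F=z/(1-\tau z)^2$. Consider a row with

$$X=F^2,\qquad \sigma=-\bar F-\tfrac u2\bar F^2. \tag{14}$$

As $\tau\to1$, we have $F\to-1/w$ uniformly on $\{w\ge u/2\}$. On this set, $X\to w^{-2}$ and $wX-\sigma\to\frac u2w^{-2}$, so the defect tends uniformly to $-u^2/(4w^4)$. At $\theta=0$,

$$(wX-\sigma)/X=u/2+(1-\tau)^2.$$

This ratio lies in $(0,u)$ for $\tau$ near one, which makes the defect negative there too.

Fix $\tau$ so that the defect of (14) is negative on $J$. Then replace $F$ by a partial sum of its power series, long enough to keep this property. Now $F$ is a polynomial that depends only on $u$, has nonnegative coefficients, and has no constant term.

Let row 2 be (14) multiplied by $\Gamma M$, where $\Gamma>0$, and let row 3 be the complex conjugate of row 2. Then $X_2$ has nonnegative coefficients supported in $j\ge2$, and $\sigma_2$ has nonpositive coefficients supported in $j\le-1$. Row 3 is the mirror image. So both rows satisfy (a), and $D_3=D_2$. For a sufficiently large $\Gamma$, depending only on $u$, the sum $D=D_1+D_2+D_3$ satisfies

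$$D<0\ \text{ on }J,\qquad \operatorname{av}|D|=O(M^2\log M).$$

Also, $\operatorname{av}(|X_2|^2+|X_3|^2)=O(M^2)$, and $\bar X_2\sigma_2+\bar X_3\sigma_3$ is real.

*Step 3: the remaining frequencies.* With $\sigma_5=0$, the fifth row has defect $-w(u-w)|X_5|^2$. Choose $\delta\in(0,1]$ with $D+\delta<0$ on $J$. Define

$$\mu=\frac{(D+\delta)^+}{w(u-w)}\ \text{ off }J,\qquad \mu=0\ \text{ on }J.$$

This function is even and nonnegative. It is continuous because it vanishes near $J$. It satisfies $D-w(u-w)\mu\le-\delta$ everywhere. Since $\sin^2\theta\le w$, and $u-w\ge u/2$ off $J$, we also have $\operatorname{av}(\mu\sin^2\theta)=O(M^2\log M)$.

Let $X_5$ be a real cosine polynomial sufficiently close to $\sqrt\mu$ in the uniform norm. Then

$$D_1+D_2+D_3+D_5<0\quad\text{for all }\theta, \tag{15}$$

and by (13),

$$K:=\operatorname{av}\Big(\sin^2\theta\sum_{i\ne4}|X_i|^2\Big)=\tfrac23M^3+O(M^2\log M).$$

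The assumption $r>\frac13$ means that $r>1-2r$. We can therefore fix $M$ so large that

$$r\sum_jX_{1,j}>(1-2r)K. \tag{16}$$

*Step 4: restoring the friction.* Now let $\beta<1$. Keep all sequences constructed so far, except that $\sigma_1$ is given by (12) with $\rho=\beta^r$. Put $\varepsilon=\rho-\beta/\rho$. Then $\varepsilon>0$ and $\operatorname{Im}p=-\varepsilon\sin\theta$. As $\beta\to1$,

$$\varepsilon\sim(1-2r)(1-\beta),\qquad \rho^{-1}-\rho\sim2r(1-\beta). \tag{17}$$

Let $X_4$ be the constant function $\sqrt\varepsilon$, whose only nonzero coefficient is at $j=0$. Expand the odd trigonometric polynomial

$$h(\theta)=-\varepsilon|X|^2\sin\theta-\operatorname{Im}(X_1\sigma_1)=\sum_{j\ge1}h_j\sin j\theta.$$

By (12), the coefficients of $z$ and $\bar z$ in $X_1\sigma_1$ are $\rho\sum_jX_{1,j}\rho^j$ and $\rho^{-1}\sum_jX_{1,j}\rho^j$, respectively. Hence

$$h_1=(\rho^{-1}-\rho)\sum_jX_{1,j}\rho^j-2\varepsilon K-\varepsilon^2.$$

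By (16) and (17), $h_1>0$ for $\beta$ near one. Define

$$\sigma_4=-\varepsilon^{-1/2}\sum_{j\ge1}\big(h_j^-z^j+h_j^+\bar z^j\big).$$

All its coefficients are nonpositive, and $\sigma_{4,1}=0$ because $h_1>0$. So row 4 satisfies (a). Moreover $\operatorname{Im}(X_4\sigma_4)=h$. For every real $\ell$, it follows that

$$\operatorname{Im}(X^*v)=-\varepsilon|X|^2\sin\theta-\operatorname{Im}(X_1\sigma_1)-h=0.$$

It remains to check the inequality in (b). The product $X_1\sigma_1$ is real at $\rho=1$, and the degree of $h$ is bounded independently of $\beta$. Hence $\sum_j|h_j|=O(\varepsilon)$ as $\beta\to1$, and both $X_4$ and $\sigma_4$ tend uniformly to zero. As $\beta\to1$ and $\ell\to0$, the function $|v|^2-uX^*v$ therefore tends uniformly to the left side of (15). This proves (b) for suitable $\ell$ and $\beta_0$. The supports of the $X_i$ do not depend on $\beta$, which provides $j_0$. ■

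*Proof of Theorem 3:* Take the data of Lemma 2. By (b), $X^*v>0$, so we can define the Hermitian matrix

$$A(\theta)=2\ell I+\frac{vv^*}{X^*v}.$$

Its eigenvalues lie in $[2\ell,2\ell+u]$, and $AX=pX-\sigma$. It is continuous in $\theta$, and $A(-\theta)=\overline{A(\theta)}$. Multiplication by $A(\theta)$ is therefore a real symmetric operator $A$ on square-summable $\mathbb R^5$-valued sequences. It has the same spectral bounds and commutes with the shift $S$, which is multiplication by $z$.

Let $e_k=\rho^kS^kX$ and $s_k=\rho^kS^k\sigma$. The identity $AX=pX-\sigma$ says that

$$\big((1+\beta)I-A\big)e_k-\beta e_{k-1}=e_{k+1}+s_k. \tag{18}$$

Since $\rho^kc_{i,j-k}=c_{i,j}$, property (a) gives $e_{k+1}=(e_{k+1}+s_k-c)^+$ in rows 1–4, and $s_k=0$ in row 5.

Retain only the coordinates with $-j_0-1\le j\le j_0+N$, and let $A_N$ be the corresponding principal submatrix of $A$. These coordinates contain the supports of $e_{-1},\dots,e_N$. So (18) holds on them with $A_N$ in place of $A$, for $0\le k<N$.

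Put $x^\star=0$ in rows 1–4, and let every entry of $x^\star$ in row 5 equal $\|e_0\|$. Then $x^\star\ge0$, $c\ge0$ and $c^Tx^\star=0$. Hence $x^\star$ solves (2) on the orthant with $H=A_N/\alpha$ and $a=Hx^\star-c/\alpha$. The points $x^\star+e_k$, $0\le k\le N$, are feasible, and they are the iterates of (3) from the initial errors $e_{-1},e_0$.

To start from rest, we add one coordinate. Let $y=\beta(e_0-e_{-1})$ and $Z=\|y\|/\ell$, and replace $A_N$ by

$$\begin{pmatrix}A_N&-y/Z\\-y^T/Z&2\ell\end{pmatrix}.$$

The off-diagonal part has norm $\ell$, so the spectrum lies in $[\ell,3\ell+u]\subseteq[\alpha L,\alpha U]$. Give the new coordinate the optimal value zero, and start from the error $(e_0,Z)$ at both times $-1$ and $0$. Choose the new entry of $c$ so large that this coordinate is zero at times $1,\dots,N$, and define $H$ and $a$ as before.

In the first step, the new coordinate adds $y$ to the argument of $\Pi$ in the old coordinates. This turns $-\beta e_0$ into $-\beta e_{-1}$. It has no further effect on them. The error at time $k$ is thus $(e_k,0)$ for $1\le k\le N$, and its norm is $\rho^k\|e_0\|$.

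The theorem follows with $n_0=10j_0+11$ and $C_0=\|e_0\|/(\|e_0\|^2+Z^2)^{1/2}$. ■

Under its hypotheses, Theorem 3 gives $q_P\ge\beta^r$. Letting $r\downarrow\frac13$ and using $q\le q_P\le\max\{q,\beta^{1/3}\}$, we obtain the cube-root law.

*Corollary 1:* Along any sequence of Hessian bounds and stable parameters with $\beta\to1$, $\alpha L\to0$ and $\liminf\alpha U>0$,

$$1-q_P=(1+o(1))\min\Big\{1-q,\ \frac{1-\beta}3\Big\}. \tag{19}$$

In particular, as $\kappa\to\infty$, Polyak's parameters (6) give

$$q_P=q^{2/3+o(1)}=1-\frac{4/3+o(1)}{\sqrt\kappa}.$$

By Theorems 1 and 3, the corollary is unchanged if the definition of $q_P$ allows all closed convex sets. To first order, the orthant is thus as hard as any constraint.

The two statements about dimension also match. Use (6) with $\kappa$ large enough for Theorem 3 to apply, and let $q<\varrho<\beta^r$. Let $C_n$ be the smallest constant such that $d_k\le C_n\varrho^kd_0$ for all problems (2) on $\mathbb R^n_+$. Padding with decoupled coordinates shows that $C_n$ is nondecreasing. Theorem 2 gives $C_n\le C^n$, and Theorem 3 gives $C_{5N+n_0}\ge C_0(\beta^r/\varrho)^N$. Hence $C_n=e^{\Theta(n)}$.

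## IV. Robustness Analysis

Following [2], suppose that (6) is evaluated with estimates $0<\hat L<\hat U$ in place of $L$ and $U$, giving parameters $\hat\alpha$ and $\hat\beta$. Since $2(1+\hat\beta)/\hat\alpha=\hat L+\hat U$, these parameters are stable exactly when $U<\hat L+\hat U$. By Theorem 1, this condition from [2, Prop. 1] also ensures global convergence of the projected method on (2).

Without the projection, no estimation error can improve the worst-case factor. With the projection, some errors do.

*Proposition 1:* Let $\hat U=U$ and $\hat L=\chi L$, with $\chi>0$ fixed. Then

$$\lim_{\kappa\to\infty}\sqrt\kappa\,(1-q_P)=\begin{cases}\frac43\sqrt\chi,&\chi\le9/8,\\[2pt] 2\big(\sqrt\chi-\sqrt{\chi-1}\big),&\chi\ge9/8.\end{cases}$$

The limit is largest at $\chi=9/8$, where it equals $\sqrt2$.

*Proof:* We have $1-\hat\beta\sim4\sqrt{\chi/\kappa}$, $\hat\alpha L\to0$ and $\hat\alpha U\to4$, so Corollary 1 applies. If $\chi\le1$, then $q=\hat\beta^{1/2}$, and the second term in (19) is the smaller one. If $\chi>1$, then $t=2\hat\beta^{1/2}+\hat\alpha(\hat L-L)$, and (5) gives

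$$\sqrt\kappa\,(1-q)\to2\big(\sqrt\chi-\sqrt{\chi-1}\big).$$

This is at least $\frac43\sqrt\chi$ exactly when $\chi\le9/8$. The first branch of the limit increases with $\chi$ and the second decreases. ■

To first order, no other choice of constant parameters does better.

*Proposition 2:* As $\kappa\to\infty$, the infimum of $q_P$ over all stable $(\alpha,\beta)$ is $1-(\sqrt2+o(1))/\sqrt\kappa$.

*Proof:* Proposition 1 gives the upper bound. For the lower bound, suppose that along a sequence $\kappa\to\infty$ there are stable parameters with $q_P\le1-y$, where $y=\omega/\sqrt\kappa$ and $\omega>\sqrt2$ is fixed. Since $q\le q_P$, both roots of

$$Q(\xi)=\xi^2-(1+\beta-\alpha L)\xi+\beta$$

have modulus at most $1-y$. Therefore

$$\alpha L=Q(1)\ge y^2,\qquad 0\le Q(1-y)=y^2-(1-\beta+\alpha L)y+\alpha L.$$

The first inequality gives $\alpha U\ge\omega^2$. Stability gives $\alpha L<4/\kappa$, so the second gives

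$$1-\beta\le y+\frac{\alpha L}y\le\frac{\omega+4/\omega}{\sqrt\kappa}.$$

Corollary 1 now applies and yields $\omega\le\frac13(\omega+4/\omega)$. This means $\omega^2\le2$, a contradiction. ■

The projection also moves the point at which momentum stops paying off. As in [2, Prop. 3], let $\hat L<L$ and $\hat L+\hat U=L+U$. The projected gradient method with step size $2/(\hat L+\hat U)$ then has worst-case factor $(\kappa-1)/(\kappa+1)$.

Let $\kappa\to\infty$ with $(\hat U/\hat L)^{1/2}/\kappa\to\omega\in(0,\infty)$. Corollary 1 gives $1-q_P\sim4/(3\omega\kappa)$. In the worst case, the projected heavy-ball method is thus eventually the faster of the two if $\omega<2/3$, and the slower if $\omega>2/3$. Without the projection, the threshold is $\omega=1$.

## V. Further Applications

### A. Flow Control with General Utilities

Suppose that the utilities in (1) are twice continuously differentiable with $\phi_s''<0$, and that the intervals $I_s$ are compact. If the optimal rates $y_s^\star$ lie in the interiors of these intervals, then $f$ is twice continuously differentiable near the optimal prices, with

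$$\nabla^2f(x^\star)=R\operatorname{diag}\big(-1/\phi_s''(y_s^\star)\big)R^T.$$

Iteration (3) cannot be linearized if some link is saturated but has zero price. The local prediction of [2] holds nevertheless.

*Proposition 3:* Let $x^\star$ minimize $f$ on $\mathbb R^n_+$. Suppose that $f$ is twice continuously differentiable near $x^\star$, with $LI\preceq\nabla^2f(x^\star)\preceq UI$. For stable parameters and $q<\varrho<1$, there are $C,\delta>0$ such that $d_0\le\delta$ implies $d_k\le C\varrho^kd_0$ for all $k\ge0$.

*Proof:* Let $H=\nabla^2f(x^\star)$. Near the origin, the map (8) is the projection onto a product cone $\mathcal K$. Its $i$th factor is $\mathbb R$, $\mathbb R_+$ or $\{0\}$ according as $\vartheta_i$ is positive, zero or negative. Thus

$$e_{k+1}=P_{\mathcal K}(Te_k-\beta e_{k-1})+o(\|e_k\|)$$

for small $d_k$. With $m=m_0$ from Lemma 1, we get $d_j=O(d_0)$ for $j\le m$, and $d_m\le\frac12\varrho^md_0+o(d_0)$. The latter is at most $\varrho^md_0$ when $d_0$ is small. Repeating the argument block by block proves the claim. ■

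### B. Nonsmooth Terms

Consider minimizing $f+\psi$, where $f$ is as in (2) and $\psi$ is closed, proper and convex, such as an $\ell_1$ penalty. Replace $P_{\mathcal C}$ in (3) by the proximal map of $\alpha\psi$. Then (7) holds with

$$g(e)=\alpha\big(\psi(x^\star+e)-\psi(x^\star)+\nabla f(x^\star)^Te\big)\ge0,$$

so Theorem 1 applies without change. The tuning $\hat L=9L/8$, $\hat U=U$ gives the factor $1-(\sqrt2+o(1))/\sqrt\kappa$. For large $\kappa$, this is smaller than the factor $1-1/\sqrt\kappa$ that [11] guarantees on the larger class of non-quadratic $f$.

## VI. Conclusions

On strongly convex quadratics, the projection leaves the stability region of the heavy-ball method intact and preserves acceleration. On any fixed orthant it does not worsen the asymptotic convergence factor either. Uniformly in the dimension, however, it turns $\beta^{1/2}$ into $\beta^{1/3}$ to first order in the ill-conditioned regime, and the best tuning uses less momentum than Polyak's.

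Two questions remain open. We have determined $q_P$ only asymptotically in the range $q<\beta^{1/3}$, and its exact value for fixed parameters is unknown. Also, the examples of Theorem 3 are duals of quadratic utility problems with a real constraint matrix. We have not shown that a 0–1 routing matrix can produce the same slowdown.

## References

[1] S. H. Low and D. E. Lapsley, "Optimization flow control I: Basic algorithm and convergence," *IEEE/ACM Trans. Networking*, vol. 7, pp. 861–874, 1999.

[2] E. Ghadimi, M. Johansson, and I. Shames, "Accelerated gradient methods for networked optimization," in *Proc. American Control Conference*, 2011.

[3] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

[4] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

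[5] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[6] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM J. Imaging Sci.*, vol. 7, pp. 1388–1419, 2014.

[7] C. W. Cryer, "The solution of a quadratic programming problem using systematic overrelaxation," *SIAM J. Control*, vol. 9, pp. 385–392, 1971.

[8] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.*, vol. 3, pp. 147–156, 1961.

[9] P. Ochs, T. Brox, and T. Pock, "iPiasco: Inertial proximal algorithm for strongly convex optimization," *J. Math. Imaging Vision*, vol. 53, pp. 171–181, 2015.

[10] M. Li, I. Lestas, and M. Nagahara, "First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts," arXiv:2503.13965, 2025.

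[11] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[12] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence rates of the heavy ball method for quasi-strongly convex optimization," *SIAM J. Optim.*, vol. 32, 2022.

[13] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[14] O. Gannot, "A frequency-domain analysis of inexact gradient methods," *Math. Program.*, vol. 194, 2022.

[15] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125, 2026.

[16] A. Orvieto, "An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics," arXiv:2301.05799, 2023.
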